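\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RSS}{\operatorname{RSS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Variable Selection at the Gaussian rates in exponential family Generalized Linear Models with bounded predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
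\maketitle

\begin{abstract}
In the Gaussian linear model, $s$ active covariates out of $p$ can be identified from $n\gtrsim s\log p$ observations once their coefficients exceed a multiple of $\sqrt{\log p/n}$. For other Generalized Linear Models (GLMs) with a fixed design, the Bayesian guarantees available at this signal strength require $n\gg s^2\log p$.

We prove that the Gaussian rates, $n\gtrsim s\log(np)$ and coefficients of size $\gtrsim\sqrt{\log(np)/n}$, suffice for exact selection in every one-parameter exponential family. We assume that the design has bounded entries, that its sparse eigenvalues up to a large multiple of $s$ are bounded away from zero and infinity, and that the true linear predictors lie in a known compact interval interior to the natural parameter space. The method is iterative hard thresholding, tuned from these bounds, applied to a score in which the observations carry complex random weights. The weights cancel the bias of the likelihood equations to all orders. A conjugate Gaussian working posterior built on the resulting residuals concentrates on the true model.

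For $\varpi$-subexponential responses with any $\varpi>0$, the same signal strength suffices and the sample size grows by a power of $\log n$. An explicit Poisson design shows that, when $s\gg\sqrt{n\log n}$, the Gaussian rates cannot be reached by subtracting any deterministic model penalty from the maximized log-likelihood.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many observations, and how strong a signal, does it take to identify the relevant covariates of a Generalized Linear Model (GLM)? For Gaussian responses and a well-conditioned design the answer is known. With $s$ active covariates among $p\gg n$, one needs
\begin{equation}
\label{eq:gaussian_rates}
n\gtrsim s\log p
\qquad\text{and}\qquad
\min_{j:\,\beta_j^*\neq0}|\beta^*_j|\gtrsim\sqrt{\frac{\log p}{n}} .
\end{equation}

\citet{FUA} recently proposed a hierarchical selection model, based on the conjugate priors of \citet{ChenIbrahim}, which is meant to serve the whole exponential family at once. Their consistency theorem admits $\varpi$-subexponential responses with $\varpi>1/2$. Its conditions, however, keep the model size below a power of $\log p$, and ask for a signal that grows like $\sqrt s$. The sharpest Bayesian results for fixed designs reach the signal strength in Eq.~\eqref{eq:gaussian_rates} but not the sample size: \citet{LCM} require $s^3\log p=o(n)$, and \citet{LiLu} require at least $s^2\log p=o(n)$.

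Part of this gap comes from the likelihood itself. Fitting $s$ coefficients through a nonlinear mean function creates a bias of order $s/n$, and a fixed design can direct all of it onto one covariate. When $s\gg\sqrt{n\log p}$, the bias exceeds the signal in Eq.~\eqref{eq:gaussian_rates}. Standard bias corrections do not apply directly, because they start from a given model, and here the model is what we are looking for.

We remove the bias by multiplying the $i$-th term of the score by a complex random weight $w_i$ with
\[
\E w_i=1,\qquad \E w_i^k=0\quad(k\ge2).
\]
The law of the weights involves neither the model nor the coefficients, so a single draw serves for the entire search over models.

We make three contributions.
\begin{enumerate}
\item \textbf{Exact selection at the Gaussian rates.} Suppose that the design is bounded, that its sparse eigenvalues up to a large multiple of $s$ are bounded above and below, and that the linear predictors lie in a known compact interval of regular parameter values. Then $O(\log n)$ thresholded gradient steps recover the true model under Eq.~\eqref{eq:gaussian_rates}, with $\log(np)$ in place of $\log p$, in any one-parameter exponential family (Theorem~\ref{thm:selection}). Without a signal condition, the number of mistakes is at most a constant times the number of weak coefficients. Responses that are $\varpi$-subexponential with $0<\varpi<1$ cost only a factor $(\log n)^{2/\varpi-2}$ in sample size.
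\item \textbf{A consistent conjugate posterior.} Under the conditions for exact recovery, the hierarchical prior of \citet{FUA}, with a small prior precision and a Gaussian working likelihood for the corrected residuals, concentrates on the true model. It also contracts at rate $\sqrt{\log(np)/n}$ in the supremum norm (Theorem~\ref{thm:posterior}).
\item \textbf{Sharpness.} For $p\ge n^{1+\delta}$, neither rate can be improved in an exponential family (Remark~\ref{rem:sharp}). On an orthogonal Poisson design with $s\gg\sqrt{n\log n}$, Theorem~\ref{thm:selection} applies while every information criterion with a deterministic penalty fails (Proposition~\ref{prop:poisson}).
\end{enumerate}

Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:method} defines the procedure, Section~\ref{sec:consistency} states its guarantees, and Section~\ref{sec:example} treats the Poisson example. The proof of Theorem~\ref{thm:selection} is in the Supplementary Material.

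\section{Background}
\label{sec:background}

For the linear model, the limits in Eq.~\eqref{eq:gaussian_rates} were studied by \citet{Wainwright} and \citet{NdaoudTsybakov}, and \citet{YWJ} obtained Bayesian guarantees at these rates. Frequentist results for GLMs include the extended BIC \citep{ChenChen,BarberDrton} and nonconvex penalties \citep{FanLv,LohWainwright}. They involve stronger restrictions on the sparsity, the signal or the design. \citet{Huang} give conditions under which a thresholding iteration returns a superset of the true support.

The Bayesian theory was developed by, among others, \citet{Narisetty}, \citet{LCM} and \citet{FUA}. The result closest to ours is that of \citet{LiLu}. For fixed-design logistic and Poisson regression they prove selection consistency at signal strength $\sqrt{\log p/n}$ when $s^2\log p=o(n)$ and $s^3=o(n\log p)$, assuming third and fourth moment bounds on the design. These works study posteriors built on the GLM likelihood, and some allow unbounded linear predictors. Our theorems therefore do not contain theirs. We change the procedure in order to cover the full range of sparsity.

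The bias that we remove is the incidental parameter effect of \citet{NeymanScott}; see \citet{Portnoy} for exponential families of growing dimension. Within a given model it can be reduced by the jackknife \citep{Lin}, by higher-order influence functions and orthogonal scores \citep{Robins,BJW}, or by iterated bootstrap and sample splitting \citep{Koltchinskii,ChangKuchibhotla}.

Our construction borrows three ideas. Randomly weighted likelihood equations are those of the weighted likelihood bootstrap \citep{NewtonRaftery}. Complex noise was used to cancel Gaussian measurement error by \citet{StefanskiCook} and \citet{NovickStefanski}; their noise is additive and matched to a known error law, whereas ours is multiplicative and does not depend on that law. The search is iterative hard thresholding \citep{BlumensathDavies}, with an enlarged sparsity level as in \citet{Jain} and a fixed threshold as in \citet{Ndaoud}.

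\section{Covariate Selection with Complex Weights}
\label{sec:method}

Let $X$ be a deterministic $n\times p$ matrix with rows $x_i^\top$. A GLM with canonical link and fixed dispersion $\phi$ has independent responses
\begin{equation}
\label{eq:glm}
y_i\sim\exp\left\{\frac{y_i\theta_i-b(\theta_i)}{\phi}+c(y_i,\phi)\right\},\qquad\theta_i=x_i^\top\beta^* .
\end{equation}
We use only its mean structure. Thus we assume
\begin{equation}
\label{eq:mean}
y_i=\mu(x_i^\top\beta^*)+\epsilon_i,\qquad \epsilon_1,\ldots,\epsilon_n\text{ independent},\qquad\E\epsilon_i=0,
\end{equation}
which contains Eq.~\eqref{eq:glm} with $\mu=b'$. The predictors $x_i^\top\beta^*$ lie in a known compact interval $\Theta$, near which $\mu$ is real-analytic with $\mu'>0$. We write $S^*$ for the support of $\beta^*$, $z^*$ for its inclusion vector, and
\[
s=|S^*|,\qquad L=\log(np).
\]
The user supplies an integer $m\ge1$, the largest model size to be considered. Complex vectors carry the Euclidean norm $\|\cdot\|$ and the real inner product $\langle u,v\rangle=\re\sum_j\bar u_jv_j$.

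\paragraph{The weights.}
Fix $\nu\in(0,1)$ and put $R=4/\sqrt\nu$. With probability $1-\nu$ let $w=1$. Otherwise let $w=Re^{\ii\vartheta}$, where $\vartheta\in[0,2\pi)$ has density
\begin{equation}
\label{eq:density}
\frac1{2\pi}\left\{1+\frac{2\cos\vartheta}{R}-\frac{2(1-\nu)}{\nu}\sum_{k\ge2}\frac{\cos k\vartheta}{R^k}\right\}.
\end{equation}
The braces are at least $1-\frac12-\frac16$, so this is a probability density. On the circle, the conditional mean of $w^k$ is $1$ for $k=1$ and $-(1-\nu)/\nu$ for $k\ge2$. Hence $\E w=1$ and $\E w^k=0$ for $k\ge2$. Expanding in a power series gives
\begin{equation}
\label{eq:identity}
\E f(w)=f(0)+f'(0)\qquad\text{for every $f$ holomorphic near }\{|w|\le R\}.
\end{equation}
Note also that $|w-1|\le5/\sqrt\nu$, so $\E|w-1|\le5\sqrt\nu$ is small when $\nu$ is small.

\paragraph{The weighted score.}
The mean function has to be evaluated at complex arguments. We use two extensions, constructed in Supplementary Material Section~\ref{apd:construction}.

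\begin{lemma}
\label{lem:extension}
There are smooth maps $\bar\mu,\check\mu:\CC\to\CC$ and positive constants $\rho$ and $c_\mu\le C_\mu$ with the following properties.
\begin{enumerate}[(a)]
\item Both maps equal the holomorphic extension of $\mu$ on $\mathcal U=\{\theta\in\CC:\operatorname{dist}(\theta,\Theta)<2\rho\}$.
\item Their real derivatives of orders one and two have norm at most $C_\mu$, and $|\check\mu|\le C_\mu$.
\item $\langle\theta-\theta',\bar\mu(\theta)-\bar\mu(\theta')\rangle\ge c_\mu|\theta-\theta'|^2$ for all $\theta,\theta'\in\CC$.
\end{enumerate}
\end{lemma}

Let $w_1,\ldots,w_n$ be independent copies of $w$, independent of the responses. For $\theta\in\CC$ and $\beta\in\CC^p$ define
\begin{equation}
\label{eq:score}
r_i(\theta)=y_i-\bar\mu(\theta)+(w_i-1)\{y_i-\check\mu(\theta)\},
\qquad
\Phi(\beta)=\frac1n\sum_{i=1}^nx_i\,r_i(x_i^\top\beta).
\end{equation}
On $\mathcal U$ the residual is simply $r_i(\theta)=w_i\{y_i-\mu(\theta)\}$.

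Given $\lambda>0$, let $\mathcal H(v)$ retain the entries of $v$ of modulus at least $\lambda$ and set the others to zero. If more than $m$ entries qualify, only the $m$ of largest modulus are retained, with ties broken by index.

\begin{algorithm}[H]
\caption{Hard thresholding with complex weights}
\label{alg:main}
\begin{algorithmic}[1]
\State Fix $m$, $\nu$, a step size $\eta$, a threshold $\lambda$ and a number of steps $N$
\State Draw $w_1,\ldots,w_n$ once, and set $\beta^0\gets0$
\For{$k=1$ to $N$}
\State $\beta^k\gets\mathcal H\big(\beta^{k-1}+\eta\,\Phi(\beta^{k-1})\big)$
\EndFor
\State Return $\hat\beta=\beta^N$ and its support $\hat S$
\end{algorithmic}
\end{algorithm}

Each step takes $O(np)$ arithmetic operations and $n$ evaluations of each of $\bar\mu$ and $\check\mu$.

\begin{remark}[Why the weights help]
Consider a root of $\sum_iw_ix_i\{y_i-\mu(x_i^\top\beta)\}=0$ as a function of one weight $w_l$. Its value at $w_l=0$ does not involve $y_l$, and its derivative there is affine in $y_l$. By Eq.~\eqref{eq:identity}, its average over $w_l$ is affine in $y_l$, so $\epsilon_l$ contributes no bias. This reasoning holds only while all $n$ fitted predictors stay in $\mathcal U$, and much of the proof is spent on showing that they do. Formally, the weighted equation is the mode equation under the kernel of \citet{ChenIbrahim}, with pseudo-responses $y_i$ and complex precisions $w_i-1$.
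\end{remark}

\paragraph{A conjugate working model.}
Put $\hat b=\re\hat\beta$ and $\hat r_i=\re r_i(x_i^\top\hat\beta)$. Let $V$ be diagonal, with $V_{ii}$ equal to $\mu'$ at the point of $\Theta$ nearest to $x_i^\top\hat b$. As in iteratively reweighted least squares, form the working response $\tilde y=X\hat b+V^{-1}\hat r$. We apply to it the Gaussian case of the hierarchy of \citet{FUA}, restricted to models of size at most $m$. With $S$ the support of $z\in\{0,1\}^p$,
\begin{equation}
\label{eq:hierarchy}
\begin{aligned}
\tilde y\mid\beta,z&\sim\mathcal N\big(X(\beta\circ z),V^{-1}\big),&
\beta_S\mid z&\sim\mathcal N\big(0,(a_0X_S^\top VX_S)^{-1}\big),\\
z_j\mid c_j&\sim Bern(c_j),&
c_j&\sim Beta(\alpha/p,1).
\end{aligned}
\end{equation}
The inactive coefficients may have any proper prior. Write $\|v\|_V^2=v^\top Vv$, let $b^S$ minimize $\|\tilde y-X_Sb\|_V^2$, and call the minimum $\RSS(S)$. Integrating out the $c_j$ and completing the square in $\beta_S$ gives the posterior $\Pi$:
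\begin{align}
\Pi(S\mid\tilde y)&\propto\omega^{|S|}\exp\left\{-\frac{\RSS(S)}{2(1+a_0)}\right\},\qquad
\omega=\frac\alpha p\sqrt{\frac{a_0}{1+a_0}},\quad|S|\le m,\label{eq:post_model}\\
\beta_S\mid S,\tilde y&\sim\mathcal N\left(\frac{b^S}{1+a_0},\frac{(X_S^\top VX_S)^{-1}}{1+a_0}\right).\label{eq:post_beta}
\end{align}

\section{Selection and Posterior Consistency}
\label{sec:consistency}

The quantities $p,m,s,X$ and $\beta^*$ may vary with $n$. The function $\mu$, the interval $\Theta$ and the constants in the following conditions are fixed.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{c1} \emph{The family.} Eq.~\eqref{eq:mean} holds with $x_i^\top\beta^*\in\Theta$ for all $i$, and $\mu$ is real-analytic with $\mu'>0$ near $\Theta$. The errors satisfy one of the following, which also defines $\kappa_n$.
\begin{enumerate}[(a)]
\item $\max_i\E\exp(|\epsilon_i/K|^\varpi)\le2$ for some $\varpi\in(0,1]$. Then $\kappa_n=(\log n)^{1/\varpi-1}$.
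\item $\max_i\E|\epsilon_i|^q\le K$ for some $q>2$. Then $\kappa_n=n^{1/q}\log n$.
\end{enumerate}
\item\label{c2} \emph{The design.} $|x_{ij}|\le B$ for all $i,j$. There are $0<\Lambda_-\le\Lambda_+$ such that
\[
\Lambda_-\|u\|^2\le n^{-1}\|Xu\|^2\le\Lambda_+\|u\|^2
\]
for every $u$ with at most $3m$ nonzero entries.
\item\label{c3} \emph{The signal.} $|\beta_j^*|\ge C_*\sqrt{L/n}$ for all $j\in S^*$.
\item\label{c4} \emph{The dimensions.} $s\le c_*m$ and $\kappa_n^2\,mL\le c_*n$.
\end{enumerate}

\begin{theorem}[Consistency of variable selection]
\label{thm:selection}
There are positive constants $\nu,\eta,C_\lambda,C_N,c_*,C_*,\bar C$, depending only on $\mu$, $\Theta$ and the constants in \ref{c1}--\ref{c2}, with the following property. Assume \ref{c1}, \ref{c2} and \ref{c4}, and run Algorithm~\ref{alg:main} with $\lambda=C_\lambda\sqrt{L/n}$ and $N=\lceil C_N\log n\rceil$. Then, with probability tending to one over the responses and the weights,
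\begin{equation}
\label{eq:hamming}
|\hat S\,\triangle\,S^*|\le\bar C\cdot\#\left\{j:0<|\beta_j^*|<C_*\sqrt{L/n}\right\}.
\end{equation}
If \ref{c3} holds as well, then on the same event $\hat S=S^*$ and
\begin{equation}
\label{eq:supnorm}
\|\hat\beta-\beta^*\|_\infty\vee\|\Phi(\hat\beta)\|_\infty\le\bar C\sqrt{L/n},
\qquad\|\Phi(\hat\beta)_{S^*}\|\le1/n .
\end{equation}
The convergence is uniform over all designs, coefficients and error laws that satisfy the conditions.
\end{theorem}

Supplementary Material Section~\ref{apd:proof} contains the proof.

\begin{remark}[On the conditions]
In the exponential family \eqref{eq:glm}, let $\Theta$ lie in the interior of the natural parameter space. Then $b$ is analytic near $\Theta$, $b''>0$, and the moment generating functions of the errors are uniformly bounded near zero. Hence \ref{c1} holds with $\varpi=1$ and $\kappa_n=1$, and \ref{c4} allows $s$ to be a constant multiple of $n/L$. This covers the Bernoulli, Poisson, Gamma and Inverse-Gaussian families. Increasing analytic non-canonical links, such as the probit, are covered by Eq.~\eqref{eq:mean} in the same way.

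Heavier tails affect \ref{c4} but not the rate in \ref{c3}, and $\varpi=1/2$ plays no special role. In \ref{c2} the ratio $\Lambda_+/\Lambda_-$ is an arbitrary constant, and there is no incoherence or higher moment condition.
\end{remark}

\begin{remark}[On the rates]
\label{rem:sharp}
Consider an exponential family, and let $p\ge n^{1+\delta}$ for a fixed $\delta>0$.

The bound $mL\lesssim n$ is then forced by \ref{c2}. Indeed, \ref{c2} implies $3m\le n$. There are at least $(p/4m)^{m/2}$ subsets of size $m$ whose pairwise intersections have fewer than $m/2$ elements \citep[Lemma 10.12]{FoucartRauhut}. The matrix $X/\sqrt n$ maps their normalized indicators to $\sqrt{\Lambda_-}$-separated points in a ball of radius $\sqrt{\Lambda_+}$ in $\R^n$. Comparing volumes gives $m\log(p/4m)\lesssim n$, and so $mL\lesssim n$. After $m$ is reduced by a constant factor, \ref{c4} therefore asks only that \ref{c2} hold at a large multiple of $s$.

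The order of \ref{c3} is also necessary. Start from a sparse vector whose predictors stay a fixed distance inside $\Theta$, and add $c\sqrt{L/n}$ to one of its zero coordinates. This produces at least $p/2$ models with pairwise Kullback--Leibler divergences $O(c^2L)$. For small $c$, Fano's inequality shows that every selector errs with probability at least $1/2$ on one of them.
\end{remark}

\begin{theorem}[Posterior consistency of the indicators and coefficients]
\label{thm:posterior}
Assume \ref{c1}--\ref{c4}, with $C_*$ enlarged if necessary, and tune Algorithm~\ref{alg:main} as in Theorem~\ref{thm:selection}. There are constants $A$ and $C$ such that, for fixed $\alpha>0$ and $a_0=(np)^{-2A}$, the posterior of the working model \eqref{eq:hierarchy} satisfies
\[
\Pi\left(z=z^*,\ \|\beta\circ z-\beta^*\|_\infty\le C\sqrt{L/n}\ \Big|\ \tilde y\right)\longrightarrow1
\qquad\text{in probability.}
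\]
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:selection}, with $n$ large and $C_*\ge2\bar C$. Put $v_0=\Lambda_-\min_\Theta\mu'$ and $g=X^\top\hat r/n=\re\Phi(\hat\beta)$. Let $|S|\le m$, $f=|S\setminus S^*|$ and $d=|S^*\setminus S|$. Pad $b^S$ with zeros and set $u=b^S-\hat b$.

By \ref{c3} and Eq.~\eqref{eq:supnorm},
\[
\|u\|^2\ge\frac{d\,C_*^2L}{4n},\qquad|g^\top u|\le\left(\bar C\sqrt{fL/n}+1/n\right)\|u\| .
\]
Since $\hat b$ is supported on $S^*$, we have $\RSS(S^*)\le\|\tilde y-X\hat b\|_V^2$. Therefore
\begin{align*}
\RSS(S)-\RSS(S^*)&\ge\|Xu\|_V^2-2n\,g^\top u\\
&\ge\frac{nv_0}2\|u\|^2-\frac{2n}{v_0}\left(\bar C\sqrt{fL/n}+1/n\right)^2\\
&\ge\frac{v_0C_*^2}{8}\,dL-\frac{4\bar C^2}{v_0}\,fL-1 .
\end{align*}
Moreover $e^{-(A+1)L}\le\omega\le e^{-(A-1)L}$. Take $A=2\bar C^2/v_0+3$ and $C_*^2\ge32(A+3)/v_0$. Then Eq.~\eqref{eq:post_model} gives $\Pi(S\mid\tilde y)/\Pi(S^*\mid\tilde y)\le e^{1-2L(f+d)}$. The sum of these ratios over $S\ne S^*$ is at most $e\{(1+e^{-2L})^p-1\}$, which tends to zero.

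Given $S^*$, the mean in Eq.~\eqref{eq:post_beta} is within $O(1/n)$ of $\hat b$, because $\|b^{S^*}-\hat b\|\le\|g_{S^*}\|/v_0$ and $\|\hat b\|=O(1)$. Each coordinate has variance at most $1/(nv_0)$. A Gaussian tail bound, a union bound over $S^*$ and Eq.~\eqref{eq:supnorm} complete the proof.
\end{proof}

\section{An analytical evaluation for Poisson regression}
\label{sec:example}

The following example of Neyman--Scott type shows that a finer analysis of the maximized likelihood could not yield Theorem~\ref{thm:selection}. By an \emph{information criterion} we mean a rule that maximizes
\[
\sup_{\beta:\ \beta_{S^c}=0}\ell_n(\beta)-\operatorname{pen}(S)
\]
over models $S$. Here $\ell_n$ is the log-likelihood, and the real number $\operatorname{pen}(S)$ may depend on $S$, $n$ and $X$ in any way.

Let $d$ be a power of $4$, and let $H$ be the $d\times d$ Kronecker power of $\one_4\one_4^\top-2I_4$. It has entries $\pm1$, orthogonal columns, and rows $H_g$ that sum to $\sqrt d$. For an even $k$, let $X$ consist of $k/2$ copies of each of the rows $(1,H_g)$ and $(1,-H_g)$, $g=1,\ldots,d$. Then $n=dk$, $p=d+1$ and $X^\top X=nI$. Put $c=\cosh1$ and $a_*=1/(2c)$. We consider Poisson responses with the log link and
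\[
\beta^*=\big(a/k,\ d^{-1/2},\ldots,d^{-1/2}\big),\qquad a\in\{0,a_*\}.
\]

\begin{proposition}
\label{prop:poisson}
Suppose that $\sqrt{n\log n}\ll d\ll n/\log n$. For large $n$, both choices of $\beta^*$ satisfy \ref{c1}--\ref{c4} with $m=\lceil p/c_*\rceil$. For every information criterion, the smaller of the two probabilities of selecting the true model tends to zero.
\end{proposition}

\begin{proof}
The predictors are $a/k\pm1$, we have $mL=o(n)$, and both $d^{-1/2}$ and $1/k=d/n$ are of larger order than $\sqrt{L/n}$. This proves the first claim.

Write $\psi$ for the intercept and $\gamma_g$ for the product of $H_g$ with the other coefficients. Let $T_g$ and $D_g$ be the sum and the difference of the two response totals in group $g$. Up to a constant, the log-likelihood is $\sum_g(\psi T_g+\gamma_gD_g-ke^\psi\cosh\gamma_g)$. Maximizing over the $\gamma_g$ gives a concave profile $\ell$ with
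\[
\ell'(\psi)=\sum_{g=1}^d\left\{T_g-\sqrt{k^2e^{2\psi}+D_g^2}\right\}.
\]
We have $\E T_g=\Var D_g=kce^{a/k}$, $\E D_g=ke^{a/k}\sinh1$ and $\E|D_g-\E D_g|^3=O(k^{3/2})$. Fix $t$ and set $\psi=t/k$. The square root is $1$-Lipschitz in $D_g$, and its third derivative is uniformly $O(k^{-2})$. Taylor's formula gives
\[
\E\sqrt{k^2e^{2t/k}+D_g^2}=kc+\frac{t+a\sinh^21}{c}+\frac1{2c^2}+O(k^{-1/2}).
\]
Also $\Var\ell'(t/k)=O(n)=o(d^2)$. Hence $\ell'(t/k)/d\to(a-a_*-t)/c$ in probability. By monotonicity the convergence is locally uniform in $t$, so
\[
\max_\psi\ell(\psi)-\ell(0)=\frac dk\left\{\frac{(a-a_*)^2}{2c}+o_P(1)\right\}.
\]

The gain from adding the intercept is thus larger when the intercept is inactive than when it is active. If the extra penalty for adding it is at most $(d/k)a_*^2/(4c)$, the criterion prefers the full model when $a=0$. Otherwise it prefers the model without intercept when $a=a_*$. Each statement holds with probability tending to one.
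\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For bounded, well-conditioned fixed designs and linear predictors in a known compact interval, variable selection in an exponential family needs the same sample size and signal strength as in the Gaussian linear model, up to constants. Information criteria do not attain these rates on all such designs. A single draw of complex weights, followed by hard thresholding, does.

The constants in our proof are far from optimized, the tuning uses the bounds in \ref{c1}--\ref{c2}, and we have not studied finite-sample performance. Theorem~\ref{thm:posterior} concerns a working posterior that depends on the weights. It makes no claim about the coverage of credible sets, or about the posterior based on the original GLM likelihood.

\appendix
\section*{Supplementary Material}

Section~\ref{apd:construction} constructs the two extensions of the mean function, and Section~\ref{apd:proof} proves the selection theorem.

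\section{Extensions of the mean function}
\label{apd:construction}

\begin{proof}[Proof of Lemma~\ref{lem:extension}]
Choose compact intervals $\Theta\subset\Theta_1\subset\Theta_2$, each in the interior of the next, such that $\mu$ is holomorphic near $\Theta_2$ and $\mu'>0$ on $\Theta_2$. Choose a smooth $g:\R\to\R$ with $g=\mu$ on $\Theta_2$, $g'\ge c_0>0$ and $g''$ compactly supported. For small $\varsigma>0$, let $\psi$ be smooth with $0\le\psi'\le1$, $\psi(v)=v$ for $|v|\le\varsigma$, and $\psi'(v)=0$ for $|v|\ge2\varsigma$. Define
\[
G(u+\ii v)=g(u)+\ii\{c_0v+(g'(u)-c_0)\psi(v)\}.
\]
Its real Jacobian has diagonal entries at least $c_0$ and off-diagonal entries $O(\varsigma)$.

Let $\chi(u+\ii v)=\chi_1(u)\chi_2(v/\varsigma)$ for smooth cutoffs $\chi_1$ and $\chi_2$. Here $\chi_1$ equals one on $\Theta_1$ and is supported in $\Theta_2$, while $\chi_2$ equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$. Put
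\[
\bar\mu=G+\chi\cdot(\mu-G),\qquad\check\mu=\chi\cdot\mu .
\]
On the support of $\chi$ we have $G(u+\ii v)=\mu(u)+\ii v\mu'(u)$. There $\mu-G=O(\varsigma^2)$, with first derivatives $O(\varsigma)$. So the Jacobian of $\bar\mu$ differs from that of $G$ by $O(\varsigma)$. For a small fixed $\varsigma$, its symmetric part is at least $c_0/2$ everywhere, which gives (c). Properties (a) and (b) hold by construction.
\end{proof}

\section{Proof of Theorem \ref{thm:selection}}
\label{apd:proof}

We first show that, on a fixed model containing $S^*$, the root of the weighted score has negligible bias and Gaussian-size fluctuations. We then show that Algorithm~\ref{alg:main} contracts towards the root on $S^*$.

\paragraph{Preliminaries.}
Since $X$ is real, \ref{c2} holds for complex vectors too. Set
\begin{equation}
\label{eq:constants}
\gamma_-=\frac{c_\mu\Lambda_-}2,\qquad\gamma_+=90\,C_\mu\Lambda_+,\qquad
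\sqrt\nu=\frac{\gamma_-}{720\,C_\mu\Lambda_+},\qquad\eta=\frac{\gamma_-}{\gamma_+^2}.
\end{equation}
Constants $C,C_0,C_1,\ldots$ depend only on $\mu$, $\Theta$ and the constants in \ref{c1}--\ref{c2}. They do not depend on $c_*\in(0,1)$, which is chosen last and as small as needed. Throughout, $n$ is large. Let $J=\{i:w_i\ne1\}$; this set contains each index independently with probability $\nu$.

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f1} \emph{Matrix Chernoff bound} \citep{Tropp}. Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\E Y_i\|\le M$. Then $P(\|\sum_iY_i\|\ge t)\le d(eM/t)^{t/b}$ for $t\ge eM$.
\item\label{f2} \emph{Contraction} \citep[Theorem 4.12]{LedouxTalagrand}. Let $\sigma_i$ be independent random signs, and let $h_i$ be $\ell$-Lipschitz with $h_i(0)=0$. For bounded $\mathcal T\subset\R^n$,
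\[
\E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_ih_i(t_i)\Big|\le2\ell\,\E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big| .
\]
\item\label{f3} \emph{Tensorization} \citep[Chapters 3, 4 and 6]{BLM}. Let $Y$ be a bounded function of independent variables, and let $Y^l$ result from resampling the $l$-th one. With $\Ent(F)=\E F\log F-\E F\log\E F$,
\[
\Var Y\le\tfrac12\sum_l\E(Y-Y^l)^2,\qquad
\Ent(e^{tY})\le\tfrac12\sum_l\E\big[t(Y-Y^l)(e^{tY}-e^{tY^l})\big].
\]
If $\Ent(e^{tY})\le\sigma t^2\E e^{tY}$ for $|t|\le t_0$, then $\log\E e^{t(Y-\E Y)}\le\sigma t^2$ for $|t|\le t_0$.
\item\label{f4} \emph{Schur test.} The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum.
\end{enumerate}

\subsection{Preliminary results}

\begin{lemma}[Reduction to bounded errors]
\label{lem:truncation}
There are a constant $C_1\ge1$, a number $\tau\in[1,C_1\kappa_nL]$, and independent variables $\bar\epsilon_i$ such that $P(\bar\epsilon_i=\epsilon_i\text{ for all }i)\to1$ and
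\begin{equation}
\label{eq:noise}
\E\bar\epsilon_i=0,\qquad|\bar\epsilon_i|\le\tau,\qquad
\E\left[(1+|\bar\epsilon_i|)^2e^{|\bar\epsilon_i|/(C_1\kappa_n)}\right]\le C_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_i=\E[|\epsilon_i|\one\{|\epsilon_i|>\tau\}]/\tau$. Clip $\epsilon_i$ to $[-\tau,\tau]$. The clipped variable has a mean $b_i$ with $|b_i|\le\tau t_i$. Independently, with probability $|b_i|/(\tau+|b_i|)\le t_i$, replace it by $-\tau\operatorname{sign}(b_i)$. The result $\bar\epsilon_i$ has mean zero, and $P(\bar\epsilon_i\ne\epsilon_i)\le2t_i$. With $F(x)=(1+x)^2e^{x/(C_1\kappa_n)}$,
\[
\E F(|\bar\epsilon_i|)\le\E F(|\epsilon_i|\wedge\tau)+t_iF(\tau).
\]

In case (a) of \ref{c1}, take $\tau=K(4\log n)^{1/\varpi}$ and $C_1\ge4^{1/\varpi}K$. The Cauchy--Schwarz inequality gives $t_i\le Cn^{-2}$. For $0\le x\le\tau$ we have $x/(C_1\kappa_n)\le\frac14(x/K)^\varpi$, and in particular $F(\tau)\le n(1+\tau)^2$.

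In case (b), take $\tau=\kappa_n$. Then $t_i\le K\tau^{-q}=o(1/n)$, and $F(x)\le e(1+x)^2$ on $[0,\tau]$.

In both cases $\sum_it_i\to0$, and $\E F(|\bar\epsilon_i|)$ is bounded by a constant that does not increase with $C_1$. Enlarging $C_1$ completes the proof.
\end{proof}

Replacing $\epsilon_i$ by $\bar\epsilon_i$ changes the data with probability $o(1)$. From now on we assume that the $\epsilon_i$ themselves satisfy Eq.~\eqref{eq:noise}. By \ref{c4},
\begin{equation}
\label{eq:small}
\tau m/n\le C_1c_*,\qquad\kappa_n\sqrt{mL/n}\le\sqrt{c_*}.
\end{equation}

\begin{lemma}
\label{lem:huber}
Let $h(x)=\min(x^2,|x|)$. With probability tending to one, every $u\in\CC^p$ with $1/n\le\|u\|_1\le n$ satisfies
\[
\frac1n\sum_{i\in J}\left\{h(x_i^\top\re u)+h(x_i^\top\im u)\right\}\le\frac\nu n\|Xu\|^2+C_0\|u\|_1\sqrt{L/n}.
\]
\end{lemma}

\begin{proof}
Let
\[
F_t=\sup_{v\in\R^p,\ \|v\|_1\le t}\Big|\sum_i(\one\{i\in J\}-\nu)\,h(x_i^\top v)\Big| .
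\]
The function $h$ is $2$-Lipschitz. Symmetrization and \ref{f2} give
\[
\E F_t\le8t\,\E\|X^\top\sigma\|_\infty\le8tB\sqrt{2n\log(2p)} .
\]
Changing one indicator changes $F_t$ by at most $tB$. By the bounded differences inequality, $F_t\le13tB\sqrt{nL}$ with probability at least $1-e^{-2L}$.

Take a union bound over the $O(\log n)$ values $t=2^k/n$ in $[1/n,2n]$. Given $u$, choose such a $t$ in $[\|u\|_1,2\|u\|_1]$, apply the bound to $\re u$ and $\im u$, and use $h(x)\le x^2$.
\end{proof}

\subsection{Models that contain the true one}
\label{apd:overfitted}

Fix a nonempty $T\supseteq S^*$ with $|T|\le m$. In this subsection $x_i$, $X$, $\beta^*$ and $\Phi$ are restricted to the coordinates in $T$. Thus $\|x_i\|\le B\sqrt m$ and $\|X\|^2\le n\Lambda_+$.

Call a weight vector $w$ \emph{admissible} if
\[
C_\mu\Big\|\frac1n\sum_i|w_i-1|\,x_ix_i^\top\Big\|\le\gamma_- .
\]
For admissible $w$, Lemma~\ref{lem:extension} and \ref{c2} give, for all $\beta,u\in\CC^T$,
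\begin{equation}
\label{eq:monotone}
\langle u,\Phi(\beta)-\Phi(\beta+u)\rangle\ge\gamma_-\|u\|^2,\qquad\|\Phi(\beta)-\Phi(\beta+u)\|\le\gamma_+\|u\| .
\end{equation}
Hence $\beta\mapsto\beta+\eta\Phi(\beta)$ is a contraction, and $\Phi$ has a unique root. We denote it by $\beta(\zeta)$, where $\zeta=(\zeta_i)_{i\le n}$ and $\zeta_i=(w_i,\epsilon_i)$. It is continuous in $\zeta$ on the admissible set. For inadmissible $w$ we set $\beta(\zeta)=\beta^*$. Since $\Phi(\beta^*)=X^\top(w\circ\epsilon)/n$, we always have
\begin{equation}
\label{eq:crude}
\|\beta(\zeta)-\beta^*\|\le C\tau\le n^2 .
\end{equation}

Call $w$, drawn from the weight law, \emph{good for $T$} if $\|\sum_{i\in J}x_ix_i^\top\|\le8\nu\Lambda_+n$. For such a $w$, the left side of the admissibility condition is at most $40C_\mu\Lambda_+\sqrt\nu=\gamma_-/18$. Since $m/n\to0$, a good $w$ remains admissible when one weight is replaced by any complex number of modulus at most $R+1$. By \ref{f1} and \ref{c4}, for any prescribed constant $A_0$ and small enough $c_*$,
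\begin{equation}
\label{eq:good}
P(w\text{ is not good for }T)\le m\exp\left(-\frac{8\nu\Lambda_+n}{B^2m}\right)\le e^{-A_0L}.
\end{equation}

The next lemma bounds the influences of all the observations jointly.

\begin{lemma}[Influences]
\label{lem:influence}
Let $w$ be good and $\max_i|\epsilon_i|\le\tau$. For each $l$ choose any $\zeta_l'=(w_l',\epsilon_l')$ with $|w_l'|\le R+1$ and $|\epsilon_l'|\le\tau$. Let $\zeta^l$ be $\zeta$ with $\zeta_l$ replaced by $\zeta_l'$. Put $d_l=\beta(\zeta^l)-\beta(\zeta)$ and $\Delta_l=1+|\epsilon_l|+|\epsilon_l'|$. Then, for every $v\in\CC^T$,
\[
\max_l\frac{\|d_l\|}{\Delta_l}\le\frac{C\sqrt m}{n},\qquad
\sum_{l=1}^n\frac{\langle v,d_l\rangle^2}{\Delta_l^2}\le\frac{C\|v\|^2}{n}.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the score at $\zeta$, and write $\beta=\beta(\zeta)$. We have $r_l=\check\mu-\bar\mu+w_l(y_l-\check\mu)$, and $\check\mu$ is bounded. So replacing $\zeta_l$ by $\zeta_l'$ changes $r_l$ by at most $C\Delta_l$ at every argument. Since $\beta+d_l$ is a root of the modified score,
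\[
-\Phi(\beta+d_l)=x_lb_l/n\qquad\text{for some }b_l\in\CC\text{ with }|b_l|\le C\Delta_l .
\]
The first claim now follows from Eq.~\eqref{eq:monotone}.

Let $\mathcal J$ be the real derivative of $-\Phi$ at $\beta$. It does not depend on $l$, and $\|\mathcal J^{-1}\|\le1/\gamma_-$. Applying Taylor's formula to each $r_i$ gives
\begin{equation}
\label{eq:taylor}
\mathcal Jd_l=\frac1n\Big(x_lb_l-\sum_ix_ie_{il}\Big),\qquad|e_{il}|\le C|x_i^\top d_l|^2 .
\end{equation}
Define the real-linear map $\mathcal D:\R^n\to\CC^T$ by $\mathcal Da=\sum_la_ld_l/\Delta_l$, and the $n\times n$ matrix $E=(e_{il}/\Delta_l)$. Eq.~\eqref{eq:taylor} implies
\[
\|\mathcal D\|\le Cn^{-1/2}(1+\|E\|).
\]

Since $\Delta_l\le3\tau$, we have $|E_{il}|\le C\tau|x_i^\top d_l|^2/\Delta_l^2$. By the first claim, for every $l$,
\[
\sum_i\frac{|x_i^\top d_l|^2}{\Delta_l^2}\le n\Lambda_+\frac{\|d_l\|^2}{\Delta_l^2}\le\frac{Cm}n .
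\]
With $\mathcal D^*$ the adjoint of $\mathcal D$, for every $i$,
\[
\sum_l\frac{|x_i^\top d_l|^2}{\Delta_l^2}=\|\mathcal D^*x_i\|^2+\|\mathcal D^*(\ii x_i)\|^2\le2B^2m\|\mathcal D\|^2 .
\]
By \ref{f4}, $\|E\|\le C\tau mn^{-1/2}\|\mathcal D\|$. Therefore
\[
\|\mathcal D\|\le\frac C{\sqrt n}+\frac{C\tau m}{n}\,\|\mathcal D\| .
\]
For small $c_*$, Eq.~\eqref{eq:small} makes the last coefficient at most $1/2$. Hence $\|\mathcal D^*\|=\|\mathcal D\|\le C/\sqrt n$, which is the second claim.
\end{proof}

We turn this into a tail bound by the entropy method, in the spirit of \citet{BobkovLedoux}.

\begin{lemma}[Concentration]
\label{lem:concentration}
There is a constant $C_2$ such that, for any independent errors satisfying Eq.~\eqref{eq:noise} and any unit vector $v\in\CC^T$, the variable $Z=\langle v,\beta(\zeta)\rangle$ satisfies
\[
P\left(|Z-\E Z|\ge C_2\sqrt{L/n}\right)\le e^{-10L}.
\]
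\end{lemma}

\begin{proof}
For good $w$, put $a_l(\zeta)=\sup_{\zeta_l'}|Z(\zeta^l)-Z(\zeta)|/\Delta_l$, with $\zeta_l'$ ranging as in Lemma~\ref{lem:influence}. That lemma allows a separate choice of $\zeta_l'$ for each $l$. Consequently
\begin{equation}
\label{eq:al}
\max_la_l\le C\sqrt m/n,\qquad\sum_la_l^2\le C/n .
\end{equation}

Now let $\zeta_l'$ be an independent copy of $\zeta_l$, and let $Y$ be a $1$-Lipschitz function of $Z$. Define
\[
\mathcal E_t=\sum_l\E\left[\one\{|\epsilon_l|\le|\epsilon_l'|\}\,(Y-Y^l)^2\,e^{|t|\,|Y-Y^l|}\,e^{tY}\right].
\]
The integrands in \ref{f3} are nonnegative and symmetric in $(\zeta_l,\zeta_l')$. We may therefore restrict them to $\{|\epsilon_l|\le|\epsilon_l'|\}$ at the cost of a factor two. This gives
\[
\Var Y\le\mathcal E_0,\qquad\Ent(e^{tY})\le t^2\mathcal E_t .
\]

If $w$ is good and $|\epsilon_l|\le|\epsilon_l'|$, then $|Y-Y^l|\le2a_l(1+|\epsilon_l'|)$. Let $t_0=\sqrt{nL}$. By Eqs.~\eqref{eq:small} and \eqref{eq:al}, $2t_0a_l\le1/(C_1\kappa_n)$ for small $c_*$. Integrate over $\epsilon_l'$ using Eq.~\eqref{eq:noise}, and then sum over $l$ using Eq.~\eqref{eq:al}. For $|t|\le t_0$, the part of $\mathcal E_t$ on which $w$ is good is then at most $(C_3/n)\E e^{tY}$, where $C_3$ does not depend on $Y$. Set $C_2=2C_3+11$, and take $A_0=4C_2+10$ in Eq.~\eqref{eq:good}.

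First take $Y=Z$ and $t=0$. By Eq.~\eqref{eq:crude}, the remaining part of $\mathcal E_0$ is at most $4n^5e^{-A_0L}$. Hence $\Var Z\le2C_3/n$.

Next let $Y$ be $Z-\E Z$ clipped to $[-u,u]$, where $u=C_2\sqrt{L/n}\le1$. Then $|\E Y|\le\sqrt{2C_3/n}$, and $|tY|\le C_2L$ for $|t|\le t_0$. The part of $\mathcal E_t$ on which $w$ is not good is at most
\[
4n\,e^{(3C_2-A_0)L}\le4n\,e^{-10L}\,\E e^{tY}\le\frac{C_3}{n}\,\E e^{tY}.
\]
By \ref{f3}, $\log\E e^{\pm t_0(Y-\E Y)}\le2C_3L$. Markov's inequality yields
\[
P(|Z-\E Z|\ge u)=P(|Y|=u)\le2\exp\left(-C_2L+\sqrt{2C_3L}+2C_3L\right)\le e^{-10L}.\qedhere
\]
\end{proof}

\begin{lemma}[Cancellation of the bias]
\label{lem:bias}
$\|\E\beta(\zeta)-\beta^*\|\le n^{-3}$.
\end{lemma}

\begin{proof}
We introduce the errors one at a time. Let $\beta^{[k]}$ be the value of $\beta(\zeta)$ for the weights $w$ and the errors $(\epsilon_1,\ldots,\epsilon_k,0,\ldots,0)$. Then $\beta^{[0]}=\beta^*$ for every $w$. We prove by induction that $\|\E\beta^{[k]}-\beta^*\|\le kn^{-4}$.

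Assume the bound for $k-1$. Zero errors satisfy Eq.~\eqref{eq:noise}, so Lemma~\ref{lem:concentration} applies to $\beta^{[k-1]}$. Use it in the directions of $x_i$ and $\ii x_i$, for every $i$. Outside an event of probability $2ne^{-10L}$,
\[
\max_i\big|x_i^\top(\beta^{[k-1]}-\beta^*)\big|\le2B\sqrt m\left(C_2\sqrt{L/n}+n^{-3}\right)\le\rho,
\]
where the last step uses Eq.~\eqref{eq:small}. Let $G$ be the event that this maximum is at most $\rho$ and $w$ is good. Then $P(G^c)\le3n^{-9}$. Let $\mathcal F$ be generated by $(\zeta_i)_{i\ne k}$, and let $G'=\{P(G\mid\mathcal F)>0\}$. Then $P((G')^c)\le3n^{-9}$ as well.

Fix a value of $(\zeta_i)_{i\ne k}$ in $G'$. For $|\xi|<R+1$ and $|e|\le\tau$, let $f(\xi,e)$ be the root when the $k$-th weight is $\xi$ and the errors are $(\epsilon_1,\ldots,\epsilon_{k-1},e,0,\ldots,0)$. This configuration differs only in position $k$ from one in $G$, so it is admissible. By the first claim of Lemma~\ref{lem:influence} and Eq.~\eqref{eq:small},
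\[
\max_i\big|x_i^\top(f(\xi,e)-\beta^*)\big|\le\rho+C\tau m/n<2\rho .
\]
All fitted predictors thus lie in the open set $\mathcal U$. Near the root, the score equals $n^{-1}\sum_iw_ix_i\{y_i-\mu(x_i^\top\beta)\}$. This is holomorphic in $(\beta,\xi)$, and its derivative in $\beta$ is invertible by Eq.~\eqref{eq:monotone}. The holomorphic implicit function theorem and the uniqueness of the root show that $f(\cdot,e)$ is holomorphic on $\{|\xi|<R+1\}$.

At $\xi=0$ the score does not involve $e$. Hence neither does the root $f_0=f(0,e)$, nor the derivative $\mathcal J_0$ of $-\Phi$ at $f_0$. Implicit differentiation and Eq.~\eqref{eq:identity} give
\[
\E_{w_k}f(w_k,e)=f_0+\frac1n\,\mathcal J_0^{-1}x_k\left\{\mu(x_k^\top\beta^*)+e-\mu(x_k^\top f_0)\right\}.
\]
The right side is affine in $e$, and $\E\epsilon_k=0$. Therefore $\E[\beta^{[k]}\mid\mathcal F]=\E[\beta^{[k-1]}\mid\mathcal F]$ on $G'$. By Eq.~\eqref{eq:crude},
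\[
\|\E\beta^{[k]}-\E\beta^{[k-1]}\|\le2n^2\cdot3n^{-9}\le n^{-4},
\]
which completes the induction.
\end{proof}

\subsection{The true model}

We return to vectors in $\CC^p$. Let $\beta^T$ denote the root constructed in Section~\ref{apd:overfitted}, padded with zeros. Put $\tilde\beta=\beta^{S^*}$, with $\tilde\beta=0$ if $S^*$ is empty.

\begin{lemma}
\label{lem:oracle}
There is a constant $C_4$ such that, with $\lambda_0=C_4\sqrt{L/n}$ and with probability tending to one, $w$ is good for $S^*$ and
\[
\Phi(\tilde\beta)_{S^*}=0,\qquad\|\tilde\beta-\beta^*\|_\infty\le\lambda_0,\qquad\|\Phi(\tilde\beta)\|_\infty\le\lambda_0 .
\]
\end{lemma}

\begin{proof}
For $j\le p$ let $T_j=S^*\cup\{j\}$. It has at most $m$ elements, because $s<m$. Combine Eq.~\eqref{eq:good}, Lemmas~\ref{lem:concentration} and \ref{lem:bias}, and a union bound. With probability tending to one, $w$ is good for every $T_j$, hence for $S^*$, and
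\[
\big|\beta_j^{T_j}-\beta_j^*\big|\le2C_2\sqrt{L/n}\qquad\text{for all }j .
\]
This gives the first two claims, since $T_j=S^*$ for $j\in S^*$.

For $j\notin S^*$, put $u=\beta^{T_j}-\tilde\beta$ and $g_j=\Phi(\tilde\beta)_j$. On $T_j$, the vector $\Phi(\tilde\beta)-\Phi(\beta^{T_j})$ vanishes except for the entry $g_j$. Eq.~\eqref{eq:monotone} gives $\gamma_-\|u\|^2\le|u_j||g_j|$ and $|g_j|\le\gamma_+\|u\|$. Hence $|g_j|\le(\gamma_+^2/\gamma_-)|u_j|$. Since $u_j=\beta_j^{T_j}-\beta_j^*$, the third claim follows.
\end{proof}

\subsection{Arbitrary models}

Work on the events of Lemmas~\ref{lem:huber} and \ref{lem:oracle}. The rest of the argument is deterministic. Put $\Gamma_0=(1-\gamma_-^2/\gamma_+^2)^{1/2}$, and fix $\delta\in(0,1]$ with $\Gamma=(1+2\delta)\Gamma_0<1$. Choose
\begin{equation}
\label{eq:choices}
C_\lambda=\max\left\{1,\frac{C_0}{\nu\Lambda_+},\frac{2\eta C_4}{\delta}\right\},\qquad
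C_*=C_4+\left(1+\frac1\delta\right)C_\lambda,\qquad c_*\le\frac{\delta^2}5 .
\end{equation}
Call $j\in S^*$ \emph{weak} if $|\beta_j^*|<C_*\sqrt{L/n}$, and \emph{strong} otherwise. Let $s_0$ be the number of weak indices. A strong index satisfies $|\tilde\beta_j|\ge(1+1/\delta)\lambda$.

We have not shown that $w$ is good for all models of size $m$ at once. The next lemma avoids this by using the boundedness of $\check\mu$ and the fact that a thresholded vector has no small nonzero entries.

\begin{lemma}
\label{lem:step}
Let $\beta$ have at most $m$ nonzero entries, each of modulus at least $\lambda$. Let $u=\beta-\tilde\beta$, and suppose that $\sqrt m\,\|u\|\le n$. Then, for every index set $I$ with $|I|\le3m$,
\[
\langle u,\Phi(\tilde\beta)-\Phi(\beta)\rangle\ge\gamma_-\|u\|^2,\qquad
\big\|\{\Phi(\tilde\beta)-\Phi(\beta)\}_I\big\|\le\gamma_+\|u\| .
\]
\end{lemma}

\begin{proof}
Write $u=u_{S^*}+u'$. The nonzero entries of $u'$ have modulus at least $\lambda$. So $\|u'\|_1\le\|u'\|^2/\lambda$, and either $u'=0$ or $1/n\le\|u'\|_1\le n$. The function $h$ increases on $[0,\infty)$ and satisfies $h(3x)\le9h(x)$. Hence
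\[
h(|x_i^\top u|)\le9\left\{|x_i^\top u_{S^*}|^2+h(x_i^\top\re u')+h(x_i^\top\im u')\right\}.
\]
Sum over $i\in J$. Use the goodness of $w$ for the first term, and Lemma~\ref{lem:huber} for the other two. With Eq.~\eqref{eq:choices}, this gives
\[
Q:=\frac1n\sum_{i\in J}h(|x_i^\top u|)
\le9\left\{8\nu\Lambda_+\|u_{S^*}\|^2+\Big(\nu\Lambda_++\frac{C_0}{C_\lambda}\Big)\|u'\|^2\right\}
\le72\,\nu\Lambda_+\|u\|^2 .
\]

By Lemma~\ref{lem:extension}(b),
\[
|w_i-1|\,\big|\check\mu(x_i^\top\beta)-\check\mu(x_i^\top\tilde\beta)\big|
\le\frac{10\,C_\mu}{\sqrt\nu}\,\one\{i\in J\}\min(|x_i^\top u|,1).
\]
For $x\ge0$ we have $x\min(x,1)=h(x)$ and $\min(x,1)^2\le h(x)$. Together with Lemma~\ref{lem:extension}(c), \ref{c2} and Eq.~\eqref{eq:constants}, we obtain
\begin{align*}
\langle u,\Phi(\tilde\beta)-\Phi(\beta)\rangle&\ge2\gamma_-\|u\|^2-10\,C_\mu Q/\sqrt\nu\ge\gamma_-\|u\|^2,\\
\big\|\{\Phi(\tilde\beta)-\Phi(\beta)\}_I\big\|&\le C_\mu\Lambda_+\|u\|+10\,C_\mu\sqrt{\Lambda_+Q/\nu}\le\gamma_+\|u\| .\qedhere
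\end{align*}
\end{proof}

\begin{lemma}
\label{lem:contraction}
For $\beta$ as in Lemma~\ref{lem:step}, the next iterate $\beta^+=\mathcal H(\beta+\eta\Phi(\beta))$ satisfies
\[
\|\beta^+-\tilde\beta\|\le\Gamma\|\beta-\tilde\beta\|+\lambda\sqrt{s_0}.
\]
\end{lemma}

\begin{proof}
Put $v=\beta+\eta\Phi(\beta)$ and $\tilde v=\tilde\beta+\eta\Phi(\tilde\beta)$. On $S^*$ we have $\tilde v=\tilde\beta$. Off $S^*$ we have $|\tilde v_j|\le\eta\lambda_0\le\delta\lambda/2$. Let $S^+$ be the support of $\beta^+$, let $I$ be the union of $S^+$, $S^*$ and the support of $\beta$, and put $e=(v-\tilde v)_I$. By Lemma~\ref{lem:step},
\[
\|e\|^2\le(1-2\eta\gamma_-+\eta^2\gamma_+^2)\|\beta-\tilde\beta\|^2=\Gamma_0^2\|\beta-\tilde\beta\|^2 .
\]
Checking each coordinate gives
\begin{equation}
\label{eq:decomposition}
\beta^+-\tilde\beta=e_{S^+\cup S^*}+\tilde v_{S^+\setminus S^*}-v_{S^*\setminus S^+}.
\end{equation}

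For $j\in S^+\setminus S^*$ we have $|v_j|\ge\lambda$. Hence $|e_j|\ge|v_j|/2$ and $|\tilde v_j|\le\delta|e_j|$. The second term of Eq.~\eqref{eq:decomposition} therefore has norm at most $\delta\|e\|$.

For the third term, suppose first that $|S^+|=m$. No discarded entry exceeds a retained one, and $|S^+\setminus S^*|\ge m-s$. So
\[
\|v_{S^*\setminus S^+}\|^2\le\frac s{m-s}\|v_{S^+\setminus S^*}\|^2\le\frac{4s}{m-s}\|e\|^2\le\delta^2\|e\|^2 .
\]
Suppose instead that $|S^+|<m$. Then every discarded entry has $|v_j|<\lambda$. If such a $j$ is strong, then $|e_j|\ge\lambda/\delta$, so $|v_j|\le\delta|e_j|$. In both cases the third term has norm at most $\delta\|e\|+\lambda\sqrt{s_0}$. Adding the three terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
By \ref{c1} and \ref{c2}, $\|\beta^*\|^2\le\max_{\theta\in\Theta}\theta^2/\Lambda_-$. Hence $\|\tilde\beta\|\le\|\beta^*\|+\sqrt s\,\lambda_0\le C$. We claim that
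\[
\|\beta^k-\tilde\beta\|\le C\,\Gamma^k+\frac{\lambda\sqrt{s_0}}{1-\Gamma}\qquad\text{for all }k\ge0 .
\]
This holds for $\beta^0=0$. By \ref{c4} the right side is bounded by a constant, so an iterate that satisfies the claim also satisfies the hypotheses of Lemma~\ref{lem:step}. The claim follows by induction from Lemma~\ref{lem:contraction}. Taking $C_N=3/\log(1/\Gamma)$, we get
\[
\|\hat\beta-\tilde\beta\|\le n^{-2}+\frac{\lambda\sqrt{s_0}}{1-\Gamma}.
\]

Every $j\in\hat S\setminus S^*$ satisfies $|\hat\beta_j-\tilde\beta_j|\ge\lambda$, and so does every strong $j\notin\hat S$. Therefore
\[
|\hat S\,\triangle\,S^*|\le s_0+\frac{\|\hat\beta-\tilde\beta\|^2}{\lambda^2}\le\left\{1+\frac2{(1-\Gamma)^2}\right\}s_0+o(1).
\]
Both $|\hat S\,\triangle\,S^*|$ and $s_0$ are integers, so Eq.~\eqref{eq:hamming} follows.

Under \ref{c3} we have $s_0=0$. Then $\hat S=S^*$ and $\|\hat\beta-\tilde\beta\|\le n^{-2}$. Eq.~\eqref{eq:supnorm} follows from Lemma~\ref{lem:oracle} and the second bound of Lemma~\ref{lem:step}, applied with $I=S^*$ and with $I=\{j\}$.

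Every exceptional probability above is bounded by a null sequence that depends only on $n$ and the fixed constants. This gives the stated uniformity.
\end{proof}

\end{document}
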